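\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[title, titletoc]{appendix}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\bx{\mathbf x}
\def\bz{\mathbf z}
\def\ba{\mathbf a}
\def\bE{\mathbf E}
\def\one{\mathbf 1}
\def\RR{\mathbb R}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\cD{\mathcal D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Universal Threshold of One Half for Overlapping Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping sliced inverse regression (OSIR) links the disjoint slices of sliced inverse regression (SIR) into a connected chain.
We ask how many predictors this allows it to tolerate.
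For Gaussian predictors we find the limiting accuracy of OSIR with short bundles of slices,
in a form that remains valid when the dimension $p$ is $n-o(n)$.
If a direction has population SIR eigenvalue $\lambda>1/2$, it is never lost:
its squared sample correlation with the fitted indices is asymptotically at least $2\lambda-1$.
For every fixed slice size and overlapping level, this correlation tends to exactly $(2\lambda-1)_+$
when $p/n\to1$ and $n-p\to\infty$.
SIR with a fixed slice size, in contrast, breaks down at a ratio $p/n$ below one.
The constant $1/2$ comes from an inequality for the hitting probabilities of a killed random walk.
We also show that overlapping has the opposite effect when the number of slices is fixed.
It then creates a discontinuous phase transition that SIR does not have.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Supervised dimension reduction replaces a predictor $\bx\in\RR^p$ by a few linear combinations
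that carry all of its information about a response $y\in\RR$. The usual model is
\begin{equation}\label{eq:model}
y=f(B^\top\bx,\epsilon),
\end{equation}
where $B$ is a $p\times K$ matrix, $f$ is unknown, and $\epsilon$ is independent of $\bx$.
Sliced inverse regression (SIR) \cite{Li} estimates the column space of $B$, the effective dimension reduction space,
from the means of $\bx$ over $H$ slices of the ordered sample.

For fixed $p$, SIR is $\sqrt n$-consistent even with two observations per slice \cite{HC,ZN}.
Kernel smoothing \cite{ZF}, cumulative slicing \cite{ZZF} and fused estimation \cite{CZ} avoid committing to one partition.
Zhang, Yu and Wu \cite{ZYW} proposed overlapping SIR (OSIR), which averages over all bundles of $L+1$ adjacent slices.
They proved $\sqrt n$-consistency for fixed $p$ and $H$, and reported gains over SIR in simulations.

When $p$ grows and no sparsity is assumed, SIR and cumulative slicing are consistent
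if and only if $p/n\to0$, under regularity conditions \cite{LZL,WYZ}.
Minimax rates are studied in \cite{LLHL,HTL}.
The sharpest results for $p$ proportional to $n$ come from canonical correlation analysis \cite{BHPZ,BG},
of which SIR is an instance. They give a signal threshold and, above it, the limiting error.
They require $(p+H)/n$ to stay below one, and they do not cover overlapping slices.

It is remarked in \cite{ZYW} that OSIR can be run with one observation per slice, although SIR cannot.
This reflects a structural difference: overlapping bundles form a connected chain, while disjoint slices are isolated from one another.
In this paper we ask what that connectivity is worth.
Does OSIR simply behave like SIR with somewhat larger slices, or can it tolerate more predictors than SIR with any given slice size?
To our knowledge this question has not been considered.

The answer depends on whether the population SIR eigenvalue $\lambda$ of a direction exceeds $1/2$.
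Fix the slice size and any level $L\ge1$.
If $\lambda<1/2$, OSIR loses the direction once $p/n$ is close enough to one.
If $\lambda>1/2$, it does not lose it for any $p$ with $n-p\to\infty$.
The threshold is the same for all slice sizes and all levels.

The paper is organized as follows.
Section \ref{sec:osir} reviews OSIR and states our assumptions.
Section \ref{sec:main} gives the limiting accuracy, the threshold $1/2$, and the contrasting behavior for a fixed number of slices.
Section \ref{sec:connect} compares the results with earlier work, and Section \ref{sec:num} evaluates the formulas in an example.
Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Overlapping Sliced Inverse Regression}
\label{sec:osir}

We observe $n$ independent copies of $(\bx,y)$ from \eqref{eq:model}, where $\bx\sim N(\boldsymbol\mu,\Sigma)$
and $\Sigma$ is an arbitrary positive definite matrix.
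Normalize $B$ so that $\bz=B^\top(\bx-\boldsymbol\mu)\sim N(0,I_K)$ and
$$\mathrm{Cov}\big(\bE(\bz|y)\big)=\Lambda=\diag(\lambda_1,\ldots,\lambda_K),\qquad 1\ge\lambda_1\ge\cdots\ge\lambda_K .$$
Throughout, the law of $(\bz,y)$ does not depend on $n$, the response has a continuous distribution, and $\lambda_K>0$.
No smoothness of the inverse regression curve is assumed. We write
$$\gamma=p/n,\qquad \delta=\gamma/(1-\gamma).$$

Sort the sample by the response and cut it into slices $s_1,\ldots,s_H$ of equal size $k=n/H$.
For a level $0\le L\le H-1$, put $c=L+1$. The bundles are
$$\mathcal B_h=s_h\cup\cdots\cup s_{h+L},\qquad h=1-L,\ldots,H,$$
where slices with indices outside $\{1,\ldots,H\}$ are empty.
Let $X$ be the sorted and centered $n\times p$ data matrix.
Then $\hat\Sigma=X^\top X/n$, and the kernel matrix of \cite{ZYW} is
\begin{equation}\label{eq:W}
\hat\Gamma_H^{(L)}=\frac1nX^\top WX,\qquad
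W=\frac1c\sum_{h=1-L}^H\frac{\one_{\mathcal B_h}\one_{\mathcal B_h}^\top}{|\mathcal B_h|}.
\end{equation}
The estimate $\hat B$ consists of the top $K$ solutions of $\hat\Gamma_H^{(L)}\beta=\hat\lambda\hat\Sigma\beta$.
Any ties are broken by a rule that depends only on the column space of $X$. The case $L=0$ is SIR.

The bundles whose indices lie in one residue class modulo $c$ partition the sample.
Thus $W$ is an average of $c$ orthogonal projections, as in the averaged shifted histogram \cite{Scott}.
In particular, $0\preceq W\preceq I$ and $W\one=\one$.

Let $P_A$ be the orthogonal projection onto a subspace $A$, or onto the column space of a matrix $A$.
We measure accuracy by the trace correlation between the true and fitted indices, in the sample and in the population:
$$\hat r=\frac1K\tr\big(P_{XB}P_{X\hat B}\big),\qquad
r_\Sigma=\frac1K\tr\big(P_{\Sigma^{1/2}B}P_{\Sigma^{1/2}\hat B}\big).$$
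For $K=1$, $\hat r$ is the squared sample correlation between $B^\top\bx$ and $\hat B^\top\bx$, the criterion of \cite{BG}.
For $\Sigma=I$, $r_\Sigma$ is the criterion of \cite{ZYW}.

\section{Overlapping in high dimensions}
\label{sec:main}

The slicing scheme enters the limit through one random variable.
Let $\Theta$ be uniform on $[-\pi,\pi]$ and let
$$w_c(\theta)=\left(\frac{\sin(c\theta/2)}{c\sin(\theta/2)}\right)^2 .$$
Let $\omega$ equal $w_c(\Theta)$ with probability $1/k$, and $0$ otherwise.
Its law approximates the eigenvalue distribution of $W$. For $t>0$ define
$$\xi_t=\frac{t}{t+1-\omega},\qquad \alpha(t)=\bE\xi_t,\qquad
\psi(t)=\frac{\alpha(t)}{1-\alpha(t)},\qquad q(t)=\frac{\Var\xi_t}{\alpha(t)(1-\alpha(t))}.$$
Since $t\,\partial_t\xi_t=\xi_t(1-\xi_t)$, we have
\begin{equation}\label{eq:elastic}
t\psi'(t)/\psi(t)=1-q(t).
\end{equation}
For $L\ge1$ we have $\omega<1$ almost surely, so $\psi$ increases from $0$ to $\infty$.
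For $\lambda\in(0,1]$ we can therefore define $t_\lambda$ and $q_\lambda$ by
$$\psi(t_\lambda)=\lambda/\delta,\qquad q_\lambda=q(t_\lambda).$$

\subsection{The limiting accuracy}

\begin{theorem}\label{thm:limit}
Let $p\ge K$, $H$ and $L\ge1$ depend on $n$ in such a way that $p<n$ and
\begin{equation}\label{eq:cond}
\frac{L+1}{n-p}\to0,\qquad \frac{L+1}{H}\sqrt{\frac n{n-p}}\to0 .
\end{equation}
Then the squared sample canonical correlations between $XB$ and $X\hat B$ are
$\rho(\lambda_j)+o_P(1)$, $j=1,\ldots,K$, where
\begin{equation}\label{eq:rho}
\rho(\lambda)=\frac{1}{\lambda+\gamma(1-\lambda)}\cdot\frac{(\lambda-q_\lambda)_+}{1-q_\lambda}.
\end{equation}
In particular, $\hat r=K^{-1}\sum_j\rho(\lambda_j)+o_P(1)$. If also $\limsup p/n<1$, then
\begin{equation}\label{eq:pop}
r_\Sigma=\frac1K\sum_{j=1}^K\frac{(\lambda_j-q_{\lambda_j})_+}{\lambda_j(1-q_{\lambda_j})+\delta(1-\lambda_j)}+o_P(1).
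\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app:limit}.
If $p/n$ stays away from one, condition \eqref{eq:cond} says only that a bundle is a vanishing fraction of the sample.
If $k$ and $L$ are fixed, it says only that $n-p\to\infty$.

A direction is lost exactly when $\lambda\le q_\lambda$.
Setting $q_\lambda=0$ gives an ideal value. For $K=1$, it is the accuracy of least squares regression of the unknown
optimal transformation $\bE(\bz|y)$ on $\bx$. Thus $q_\lambda$ measures the cost of learning that transformation from the data.

\subsection{The threshold one half}

The next proposition shows that overlapping caps this cost.

\begin{proposition}\label{prop:half}
For all $k\ge1$ and $L\ge1$:
\begin{enumerate}
\item[(i)] $q(t)<1/2$ for every $t>0$;
\item[(ii)] $q(t)\to1/2$ as $t\to0$;
\item[(iii)] $q_\lambda<\dfrac{\delta}{(kc-1)\lambda}$ for every $\lambda\in(0,1]$ and $\gamma\in(0,1)$.
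\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:half}.
The function $q\mapsto(\lambda-q)/(1-q)$ is nonincreasing and equals $2\lambda-1$ at $q=1/2$.
Also, $t_\lambda\to0$ as $\gamma\to1$ when $k$ and $L$ are fixed.
Theorem \ref{thm:limit} and Proposition \ref{prop:half} therefore give our main result.

\begin{theorem}\label{thm:half}
Under the assumptions of Theorem \ref{thm:limit},
$$\hat r\ge\frac1K\sum_{j=1}^K(2\lambda_j-1)_+-o_P(1).$$
If $k\ge1$ and $L\ge1$ are fixed, $p/n\to1$ and $n-p\to\infty$, then
$$\hat r\to\frac1K\sum_{j=1}^K(2\lambda_j-1)_+\quad\text{in probability}.$$
Moreover, for each such $k$ and $L$, $\rho(\lambda)$ is positive for all $\gamma\in(0,1)$ if and only if $\lambda\ge1/2$.
\end{theorem}

In the population criterion \eqref{eq:pop}, even the ideal value of a term tends to zero as $\gamma\to1$, unless $\lambda_j=1$.
The guarantee there is relative: for every $\gamma<1$, the $j$th term is at least $1-1/(2\lambda_j)$ times its ideal value.

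The proofs show why connectivity matters.
In high dimensions the estimate is governed by the matrix $t(tI+I-W)^{-1}$ at $t=t_\lambda$,
which is a weighted average of all powers of $W$.
For SIR we have $W^2=W$, so this average never reaches beyond one slice.
For OSIR it describes a random walk along the chain of bundles, stopped after about $1/t$ steps.
Adding predictors decreases $t_\lambda$, and so widens the effective window without any change in $H$ or $L$.

\subsection{One observation per slice}

For $k=L=1$ we have $\omega=\cos^2(\Theta/2)$ and $\alpha(t)=\sqrt{t/(1+t)}$.
Then \eqref{eq:elastic} gives $q=(1-\alpha)/2$. With $\ell=\lambda+\gamma(1-\lambda)$, we obtain
\begin{equation}\label{eq:single}
q_\lambda=\frac{\gamma}{2\ell},\qquad \rho(\lambda)=\frac{(2\lambda\ell-\gamma)_+}{\ell(2\ell-\gamma)} .
\end{equation}
A direction is therefore retained exactly when
\begin{equation}\label{eq:singlethr}
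\frac{\lambda}{1-\lambda}>\sqrt{\frac{\gamma}{2-\gamma}} .
\end{equation}

\subsection{A fixed number of slices}
\label{sec:few}

The second condition in \eqref{eq:cond} cannot be dropped, because overlapping is harmful when the bundles are long.
Let $K=1$ and fix $H\ge3$.
Let $\Phi$ be the $n\times H$ matrix with columns $k^{-1/2}\one_{s_h}$.
Then $W=\Phi W_H\Phi^\top$, where $W_H$ is the matrix $W$ of \eqref{eq:W} for $n=H$.
Let $\ba\in\RR^H$ be $H^{-1/2}$ times the vector of conditional means of $\bz$ on the $H$ equiprobable intervals of $y$.
The eigenvalue of population SIR with these slices is $\lambda^{(H)}=|\ba|^2\le1$.

Call $u\in\RR^H$ even if $u_{H+1-h}=u_h$ for all $h$, and odd if $u_{H+1-h}=-u_h$ for all $h$.
The matrix $W_H$ preserves both classes.
Let $w_{\rm e}$ and $w_{\rm o}$ be its largest eigenvalues on the even and the odd vectors of mean zero.

\begin{theorem}\label{thm:few}
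Fix $H\ge3$ and $1\le L\le H-1$. Let $K=1$, $\ba\ne0$ and $p/n\to\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] For SIR, $\hat r$ converges in probability to $\lambda^{(H)}/\{\lambda^{(H)}+\gamma(1-\lambda^{(H)})\}\ge\lambda^{(H)}$.
For OSIR, $\hat r$ is at most this limit plus $o_P(1)$.
\item[(ii)] We have $w_{\rm e}<w_{\rm o}$. Suppose that $\ba$ is even, and define $\gamma_*$ by
$$\frac{\gamma_*}{1-\gamma_*}=\ba^\top W_H(w_{\rm o}I-W_H)^{-1}\ba ,$$
with the inverse taken on the even vectors of mean zero. Then $0<\gamma_*\le w_{\rm e}/w_{\rm o}$.
If $\gamma>\gamma_*$, OSIR has $\hat r\to0$ in probability.
If $\gamma<\gamma_*$, then $\hat r$ has a positive limit, and this limit stays away from zero as $\gamma\uparrow\gamma_*$.
\item[(iii)] The ratio $w_{\rm e}/w_{\rm o}$ equals $\cos^2(\pi/H)/\cos^2(\pi/(2H))$ for $L=1$, and $1/3$ for $L=H-1$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:few}.
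An example with even $\ba\ne0$ is the scale model $y=\exp(B^\top\bx)\,\epsilon$ with standard normal $\epsilon$.
In any model with even $\ba\neq0$, full overlapping loses the direction once $p/n$ exceeds $1/3$, however strong the signal.
SIR on the same slices retains it.

\section{Connections with existing methods}
\label{sec:connect}

SIR is canonical correlation analysis between $\bx$ and the slice indicators. Put
$$\vartheta=\frac{pH}{(n-p)(n-H)}=\frac{\delta}{k-1}.$$
For two Gaussian vectors whose dimensions $p$ and $H$ are proportional to $n$, with $\vartheta<1$,
the eigenvalue transition occurs at $\lambda^2=\vartheta$ \cite{BHPZ}.
Above it, the limiting angle in \cite[Theorem 2.5]{BG} can be rewritten as \eqref{eq:rho} with
\begin{equation}\label{eq:sir}
q_\lambda=\frac{\vartheta}{\lambda}=\frac{\delta}{(k-1)\lambda}.
\end{equation}
We claim no novelty for this formula. To use it as a benchmark, we check at the end of Appendix \ref{app:limit}
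that it holds for SIR in our setting, with $\rho=0$ when $q_\lambda\ge\lambda$.
When $p+H>n+K$, SIR is not even uniquely defined, because its top eigenvalue $1$ has multiplicity at least $p+H-n$.

The cost \eqref{eq:sir} grows without bound as $\gamma\to1$, while the cost of OSIR stays below $1/2$.
So no fixed enlargement of the slices reproduces the effect of overlapping.
By Proposition \ref{prop:half}(iii), OSIR also has a strictly smaller cost, at every $\gamma$,
than SIR with disjoint slices as large as its bundles.

In \cite{ZYW}, level one overlapping is interpreted as slicing a duplicated sample of size $2n$.
We can now compare this with a real sample of that size.
SIR with two observations per slice and $2n$ independent observations has the threshold
$\lambda>\sqrt{\gamma/(2-\gamma)}$, where still $\gamma=p/n$.
By \eqref{eq:singlethr}, the duplicated sample has a strictly lower threshold than the independent one.

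Phase transitions are also known for spectral methods that weight each observation by a function of its own response \cite{LuLi,KMP}.
In OSIR the weights couple different observations and the predictors are whitened by $\hat\Sigma$, so those results do not apply.
Theorem \ref{thm:few}(i) is a high dimensional counterpart of the characterization of SIR
by optimal transformations of the response \cite{ChenLi}.

Several tools in the proofs are borrowed.
Reading eigenvector overlaps from the residues of a resolvent is the standard method for spiked matrices \cite{BGN}.
The map $\tau$ of Appendix \ref{app:limit} is the one associated with compression by a free projection \cite{NS}.
Lemma \ref{lem:gordon} uses Gordon's inequality \cite{Gordon}.
Lemma \ref{lem:proj} and its proof adapt the analysis of random projections in \cite{DLLM}.

\section{Numerical illustration}
\label{sec:num}

The linear model $y=x_1+x_2+x_3+x_4+\epsilon$ used in \cite{ZYW} has $\lambda=0.8$ when the predictors and the noise are independent standard normal variables.
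Table \ref{tab} evaluates \eqref{eq:rho} for this value, using \eqref{eq:single} and \eqref{eq:sir}.
The entries are limits, not simulation results.
OSIR with one observation per slice is less accurate than SIR with large slices when $p/n$ is small,
but it eventually overtakes SIR with any fixed slice size.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccccc}
\hline\hline
$p/n$ & $0.2$ & $0.4$ & $0.6$ & $0.75$ & $0.875$ & $\to1$\\ \hline
SIR, $k=2$ & 0.844 & 0 & -- & -- & -- & --\\
SIR, $k=5$ & 0.932 & 0.849 & 0.678 & 0 & -- & --\\
SIR, $k=10$ & 0.944 & 0.886 & 0.812 & 0.692 & 0 & --\\
OSIR, $k=L=1$ & 0.920 & 0.842 & 0.764 & 0.705 & 0.654 & 0.600\\ \hline
Ideal ($q_\lambda=0$) & 0.952 & 0.909 & 0.870 & 0.842 & 0.821 & 0.800\\ \hline
\end{tabular}
\caption{Limit of $\hat r$ for $\lambda=0.8$. A dash means that the estimate is not uniquely defined.\label{tab}}
\end{center}
\end{table}

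\section{Conclusions and Discussions}
\label{sec:conclusion}

Overlapping short slices removes the phase transition of SIR for exactly those directions whose eigenvalue is at least $1/2$.
Overlapping a fixed number of slices cannot improve the limiting accuracy for a single index, and it can destroy it.
In high dimensions, OSIR should therefore be used with many slices and with $L$ small relative to $H$.

The benefit is protection against slicing too finely.
It is not a first order gain over well tuned SIR, since \eqref{eq:sir} tends to zero when $H\to\infty$ and $H=o(n-p)$.
Our proofs use the Gaussian law of the predictors orthogonal to the indices, and they take $K$ as known.
We have not proved that the threshold is the same for other predictor distributions.

\begin{appendices}

\section{Proof of Proposition \ref{prop:half}}
\label{app:half}

Put $\zeta=1/(1+t)$, so that $\xi_t=(1-\zeta)/(1-\zeta\omega)$.

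\begin{proof}[Proof of (i) for $k=1$]
The function $w_c$ is the characteristic function of the law $\sigma(j)=(c-|j|)_+/c^2$ on $\mathbb Z$.
Start a random walk with this step law at $0$, and kill it with probability $1-\zeta$ before each step.
Its Green function $G=\sum_{m\ge0}\zeta^m\sigma^{*m}$ has Fourier transform $1/(1-\zeta w_c)$ and total mass $1/(1-\zeta)$.
By the strong Markov property, $h(j)=G(j)/G(0)$ is the probability of ever visiting $j$, and
\begin{equation}\label{eq:super}
h(i+j)\ge h(i)h(j).
\end{equation}
Convolutions of symmetric unimodal laws on $\mathbb Z$ are symmetric and unimodal.
Hence $h$ is even and is nonincreasing on $j\ge0$. Also, $0<h(1)<1$.

Fourier inversion and Parseval's identity give
$$\alpha=(1-\zeta)G(0),\qquad 1-\alpha=\alpha\sum_{j\ne0}h(j),\qquad \Var\xi_t=\alpha^2\sum_{j\ne0}h(j)^2 .$$
Therefore
$$q(t)=\sum_{j\ge1}h(j)^2\Big/\sum_{j\ge1}h(j).$$
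For $j\ge1$, \eqref{eq:super} gives $h(2j)\ge h(j)^2$ and $h(2j-1)\ge h(j-1)h(j)\ge h(j)^2$.
The last inequality is strict for $j=1$.
Summing over the even and the odd integers yields $\sum_{j\ge1}h(j)>2\sum_{j\ge1}h(j)^2$.
\end{proof}

\begin{proof}[Proof of (i) for general $k$]
Let $A_m$ be the $m$th moment of $w_c(\Theta)/(t+1-w_c(\Theta))$. Then $A_1=G(0)-1$ and
\begin{equation}\label{eq:alphaA}
\alpha=(1-\zeta)\Big(1+\frac{A_1}k\Big),\quad
1-\alpha=(1-\zeta)\Big(\frac1t-\frac{A_1}k\Big),\quad
\Var\xi_t=(1-\zeta)^2\Big(\frac{A_2}k-\frac{A_1^2}{k^2}\Big).
\end{equation}
It follows that
$$\alpha(1-\alpha)-2\Var\xi_t=\frac{(1-\zeta)^2}{k}\left[\frac kt+\frac{A_1^2}{k}+\frac{A_1}t-A_1-2A_2\right].$$
The bracket is positive at $k=1$. It is nondecreasing in $k\ge1$ if $A_1^2\le1/t$, which we now prove.

Since $\sum_jG(j)=1+1/t$, we have $A_1\le1/t$. This settles the case $A_1\le1$.
For the other case, monotonicity of $G$ gives
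$$G(0)=1+\zeta\sum_j\sigma(j)G(j)\le1+\frac{G(0)}c+\Big(1-\frac1c\Big)G(1).$$
Thus $G(0)(1-h(1))\le c/(c-1)\le2$. By \eqref{eq:super}, $h(j)\ge h(1)^{|j|}$, and so
$$1+\frac1t\ge G(0)\Big(\frac2{1-h(1)}-1\Big)\ge G(0)(G(0)-1)=A_1^2+A_1 .$$
This gives $A_1^2\le1/t$ when $A_1\ge1$.
\end{proof}

\begin{proof}[Proof of (ii)]
On $[-\pi,\pi]$ the function $1-w_c$ vanishes only at $0$, where it is asymptotic to $(c^2-1)\theta^2/12$.
Rescale $\theta$ by $\sqrt t$ and use dominated convergence. For a constant $C=C(k,c)>0$,
$$\bE\xi_t^m\sim C\sqrt t\int_\RR(1+v^2)^{-m}\,dv,\qquad m=1,2 .$$
The two integrals are $\pi$ and $\pi/2$, so $q(t)\to1/2$.
\end{proof}

\begin{proof}[Proof of (iii)]
The variable $\xi_t$ lies in $[1-\zeta,1]$ and is not concentrated on the endpoints.
Hence $\Var\xi_t<(1-\alpha)(\alpha-1+\zeta)$.
Since $\xi_t$ is convex in $\omega\in[0,1]$ and $\bE\omega=1/(kc)$, we have $\alpha-1+\zeta\le\zeta/(kc)$.
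Equivalently, $(kc-1)(\alpha-1+\zeta)\le1-\alpha$.
Thus $q(t)<1/\{(kc-1)\psi(t)\}$. Take $t=t_\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}
\label{app:limit}

By affine equivariance we may assume that $\Sigma=I$ and that $\bz$ consists of the first $K$ coordinates of $\bx$.
Write $X=(X_1,X_2)$ accordingly, and put $Z=X_1(X_1^\top X_1)^{-1/2}$.
Let $P$ be the projection onto the orthogonal complement of $\one$ and the columns of $Z$.

Before centering, $X_2$ is a standard Gaussian matrix independent of $X_1$ and the responses.
So the column space of $X$ is $\cU=\mathrm{span}(Z)\oplus\cV$, where, given $X_1$ and the responses,
$\cV$ is a uniformly distributed subspace of dimension $p-K$ in the range of $P$.
Its codimension there is $N=n-1-p$. Conditionally, $\cU$ therefore has the law of
\begin{equation}\label{eq:U}
\{u\perp\one:\ g_i^\top u=0,\ i=1,\ldots,N\},\qquad g_1,\ldots,g_N\ \text{i.i.d. } N(0,P).
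\end{equation}
Put $D=I-W$ and $F_t=t(tI+D)^{-1}$. Then $0\preceq F_t\preceq I$.
The columns of $X\hat B$ span the bottom $K$ eigenvectors of the compression of $D$ to $\cU$.
For the first assertion of the theorem it suffices to prove
\begin{equation}\label{eq:goal}
Z^\top P_{X\hat B}Z=\diag\big(\rho(\lambda_1),\ldots,\rho(\lambda_K)\big)+o_P(1).
\end{equation}
Condition \eqref{eq:cond} gives $N\to\infty$, $c=o(N)$ and $c=o(H)$. We begin with four lemmas.

\begin{lemma}\label{lem:trace}
If $H\ge2c$, then $\sum_{i=1}^n|(F_t)_{ii}-\alpha(t)|\le4L$ for all $t>0$.
\end{lemma}

\begin{proof}
Define $W^\circ$ and $F_t^\circ$ in the same way as $W$ and $F_t$, but from the $H$ cyclic bundles of $c$ slices.
The range of $W-W^\circ$ lies in the span of the indicators of the first $L$ and last $L$ slices.
So $F_t-F_t^\circ$ has rank at most $2L$ and norm at most one. Its trace norm is at most $2L$.

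The diagonal of $F_t^\circ$ is constant.
The eigenvalues of $W^\circ$ are $w_c(2\pi j/H)$, $j=1,\ldots,H$, together with $n-H$ zeros.
Thus $|\tr F_t^\circ-n\alpha(t)|$ is the error of a Riemann sum, and is at most the total variation of $t/(t+1-w_c)$ on the circle.
This is at most $2L$, since $w_c$ is a trigonometric polynomial of degree $L$.
\end{proof}

\begin{lemma}\label{lem:signal}
If $t=t_n$ satisfies $(c/H)^2=o(t)$, then $Z^\top F_tZ=\Lambda+\alpha(t)(I-\Lambda)+o_P(1)$.
\end{lemma}

\begin{proof}
Let $M$ have rows $\bE(\bz_i|y_i)^\top$, and let $\mathcal E$ have rows $e_i^\top=(\bz_i-\bE(\bz_i|y_i))^\top$.
Then $Z=n^{-1/2}(M+\mathcal E)+o_P(1)$ in norm.
Also, $M^\top M/n\to\Lambda$ and $\mathcal E^\top\mathcal E/n\to I-\Lambda$ in probability.

Given the responses, the $e_i$ are independent and centered.
Put $v_i=\bE(|e_i|^2\,|\,y_i)$, so that $\sum_iv_i^2=O_P(n)$.
Each entry of $M^\top F_t\mathcal E/n$ has conditional variance at most $n^{-2}\|M\|_F^2\max_iv_i=o_P(1)$.
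Each entry of $n^{-1}\sum_{i\ne j}(F_t)_{ij}e_ie_j^\top$ has conditional variance at most
$$\frac2{n^2}\sum_{i,j}(F_t)_{ij}^2v_iv_j\le\frac2{n^2}\sum_iv_i^2=o_P(1).$$
Both matrices have conditional mean zero.
By Lemma \ref{lem:trace} and the Cauchy--Schwarz inequality,
$n^{-1}\sum_i\{(F_t)_{ii}-\alpha(t)\}e_ie_i^\top=O_P(\sqrt{c/n})$.

It remains to show that $M^\top(I-F_t)M/n\to0$.
Given $\eta>0$, approximate $\bE(\bz|y)$ to within $\eta$ in $L^2$ by $\varphi(U)$,
where $U$ is the probability integral transform of $y$ and $\varphi$ is Lipschitz.
Let $M'$ have rows $\varphi(i/n)^\top$.
The uniform order statistics satisfy $\max_i|U_{(i)}-i/n|\to0$, so $n^{-1/2}\|M-M'\|_F\le\eta+o_P(1)$.

Each observation lies in exactly $c$ bundles. Hence $u^\top Du$ is $1/c$ times the total of the within-bundle sums of squares of $u$.
A bundle contains at most a fraction $c/H$ of the sample, and $I-F_t\preceq D/t$. Therefore
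$$\frac1n\tr M'^\top(I-F_t)M'\le\frac{\mathrm{Lip}(\varphi)^2c^2}{tH^2}\to0 .$$
Since $0\preceq I-F_t\preceq I$, letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gordon}
For any $t=t_n>0$ and any fixed $\eta\in(0,1)$, with probability tending to one,
$$v^\top(D+tI)v>(1-\eta)^2\frac{Nt}{\tr F_t}\qquad\text{for all unit vectors }v\in\cV .$$
\end{lemma}

\begin{proof}
Condition on $Z$. Let $T$ be the set of unit vectors in the range of $P$ that violate the inequality. We may assume it is nonempty.
The Cauchy--Schwarz inequality gives
$$\bE\max_{v\in T}g_1^\top v\le(1-\eta)\Big(\frac{Nt}{\tr F_t}\Big)^{1/2}\bE|(D+tI)^{-1/2}g_1|\le(1-\eta)\sqrt N .$$
Let $\mathcal G$ have rows $g_i^\top$. Gordon's inequality \cite{Gordon} states that, for a closed set $T$ of unit vectors,
$$\bE\min_{v\in T}|\mathcal Gv|\ge\sqrt{N-1}-\bE\max_{v\in T}g_1^\top v .$$
The right side tends to infinity, and the minimum is a $1$-Lipschitz function of $\mathcal G$.
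By Gaussian concentration the minimum is positive with probability tending to one. In that event $T\cap\cV=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $N\to\infty$, and let $0\preceq C\preceq I$ be deterministic matrices with $\liminf\tr C/N>1$.
Let $\Pi$ project onto the orthogonal complement of independent vectors $h_1,\ldots,h_N\sim N(0,C)$.
Put $J(\varkappa)=\tr\varkappa C(I+\varkappa C)^{-1}$.
If $\varkappa>0$ is bounded and $J(\varkappa)/N\to1$, then for deterministic vectors $b$ of bounded norm,
$$b^\top\Pi b-b^\top(I+\varkappa C)^{-1}b\to0\quad\text{in probability}.$$
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the projection defined without $h_i$. Put $\chi_i=h_i^\top\Pi_ih_i$ and $T=\bE\tr C\Pi_i$.
Since $\tr C-N\le\tr C\Pi_i\le\tr C$, the quantities $\tr C\Pi_i$, $T$ and $\tr C$ are within constant factors of one another,
and $\varkappa'=N/T$ is bounded.

Removing one vector changes $\tr C\Pi_i$ by at most one, so its variance is at most $N$ by the Efron--Stein inequality.
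Given $\Pi_i$, the variable $\chi_i$ is a weighted sum of squares of independent standard normals,
with weights in $[0,1]$ that sum to $\tr C\Pi_i$. Hence $\chi_i/T\to1$ in probability.
Its conditional Laplace transform at $u>0$ is at most $(1+2u)^{-\tr C\Pi_i/2}$.
Thus each fixed moment of $T/\chi_i$ is bounded for large $N$, and $T/\chi_i\to1$ in $L^2$.

We use the identities
$$\Pi_i-\Pi=\frac{\Pi_ih_ih_i^\top\Pi_i}{\chi_i},\qquad I-\Pi=\sum_{i=1}^N\frac{\Pi_ih_ih_i^\top}{\chi_i}.$$
The second holds because the vectors $\Pi_ih_i/\chi_i$ form the basis of $\mathrm{span}(h_1,\ldots,h_N)$ dual to the $h_i$.
The first gives $\bE\{b^\top(\Pi_i-\Pi)b\}^2=O(T^{-2})$, uniformly over unit vectors $b$.
So $\|\bE\Pi_i-\bE\Pi\|\to0$, and $\Var(b^\top\Pi b)=O(N/T^2)\to0$ by the Efron--Stein inequality.

Taking expectations in the second identity gives, in operator norm,
$$I-\bE\Pi=\varkappa'\,\bE\big[\Pi_1h_1h_1^\top\,T/\chi_1\big]=\varkappa'(\bE\Pi)C+o(1).$$
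Hence $\bE\Pi=(I+\varkappa'C)^{-1}+o(1)$.
It follows that $T=\tr C(I+\varkappa'C)^{-1}+o(T)$, that is, $J(\varkappa')/N\to1$.
Since $d\log J/d\log\varkappa\ge1/(1+\varkappa)$, we get $\varkappa'/\varkappa\to1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
It is enough to prove \eqref{eq:goal} along a further subsequence of any given subsequence.
Write $\gamma_n=p/n$ and $\delta_n=\gamma_n/(1-\gamma_n)$. We may assume that $\gamma_n$ converges.
In Steps 1--5, $\gamma\in[0,1]$ denotes its limit.

\medskip\noindent\emph{Step 1: the case $\gamma=0$.}
Here $\rho(\lambda_j)\to1$ by Proposition \ref{prop:half}(iii).
Put $d=1-1/(kc)\ge1/2$. We have
$$\|t(I-F_t)-D\|\le1/t,\qquad |t(1-\alpha(t))-d|\le1/t .$$
Apply Lemmas \ref{lem:trace}--\ref{lem:gordon} with fixed $t$, and then let $t\to\infty$.
This gives $Z^\top DZ=d(I-\Lambda)+o_P(1)$, and shows that the compression of $D$ to $\cV$ is at least $d-o_P(1)$.
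Also, $\bE\|P_\cV DZ\|_F^2\le Kp/(n-1-K)\to0$.
So the compression of $D$ to $\cU$ is asymptotically block diagonal, and the spectra of the blocks are separated by at least $\lambda_K/2-o_P(1)$.
The Davis--Kahan theorem gives \eqref{eq:goal}. In Steps 2--5 we assume $\gamma>0$.

\medskip\noindent\emph{Step 2: rescaling.}
Choose $s=s_n$ with $\alpha(s)=1-\gamma_n$. We first show that
\begin{equation}\label{eq:scale}
(c/H)^2=o(s).
\end{equation}
For $|\theta|\le\pi/c$,
$$1-w_c(\theta)=\sum_j\sigma(j)(1-\cos j\theta)\ge\frac{(c^2-1)\theta^2}{3\pi^2}\ge\frac{c^2\theta^2}{4\pi^2}.$$
Elsewhere on $[-\pi,\pi]$ we have $w_c\le1/2$. Since $\bE w_c(\Theta)=1/c$, these bounds give $A_1\le4/(c\sqrt t)$ in \eqref{eq:alphaA}.
Therefore $1-\gamma_n\le s+4\sqrt s/(kc)$.
So either $s\ge(1-\gamma_n)/2$ or $\sqrt s\ge(n-p)c/(8H)$. In both cases \eqref{eq:cond} implies \eqref{eq:scale}.

For $x>0$ put $\phi_n(x)=\delta_n\psi(sx)$.
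Then $\phi_n(1)=1$. By \eqref{eq:elastic} and Proposition \ref{prop:half}(i), $x\phi_n'/\phi_n=1-q(sx)\in[1/2,1]$.
Hence $\phi_n(x)$ lies between $x$ and $\sqrt x$. Moreover,
$$\frac{\alpha(sx)}{1-\gamma_n}=\frac{\phi_n(x)}{\gamma_n+(1-\gamma_n)\phi_n(x)} .$$
The left side extends holomorphically to $\mathrm{Re}\,x>0$, with modulus at most $\sqrt2\max(1,|x|)$.
By Montel's theorem we may assume that $\phi_n$ and $\phi_n'$ converge locally uniformly on $(0,\infty)$
to a real analytic function $\phi$ and its derivative.
The limit satisfies $\phi'>0$ and maps $(0,\infty)$ onto itself. Define
$$\bar q(x)=1-\frac{x\phi'(x)}{\phi(x)}=\lim q(sx),$$
$$\kappa(x)=\lim\frac{x(1-\gamma_n)}{\alpha(sx)}=x\Big(1-\gamma+\frac\gamma{\phi(x)}\Big),\qquad \tau(x)=\kappa(x)-x .$$
Before the limit, $\kappa$ is a multiple of the harmonic mean of $x+(1-\omega)/s$. So $\kappa$ and $\tau$ are concave. We have
\begin{equation}\label{eq:tau}
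\tau'=\gamma(\bar q/\phi-1),\qquad \tau(1)=0,\qquad \tau'(1)<0 .
\end{equation}
Put $x_*=\inf\{x>0:\tau'(x)<0\}\in[0,1)$ and $\tau_*=\lim_{x\downarrow x_*}\tau(x)\in(0,\infty)$.
Then $\tau$ maps $(x_*,\infty)$ onto $(-\infty,\tau_*)$ and has an analytic inverse there.

Let $\cD$ be the compression of $D/s$ to $\cU$.
Apply Lemmas \ref{lem:trace} and \ref{lem:gordon} with $t=sx$, and let $x\downarrow x_*$.
This shows that the compression of $D/s$ to $\cV$ is at least $\tau_*-o_P(1)$.
By interlacing, for each $\eta>0$, with probability tending to one,
\begin{equation}\label{eq:count}
\cD\text{ has at most $K$ eigenvalues in }[0,\tau_*-\eta].
\end{equation}

\medskip\noindent\emph{Step 3: the spectral measure of the indices.}
Fix $x>1$ so large that $a=-\tau(x)>1$. Write $\kappa=\kappa(x)$, so that $a+\kappa=x$.
On $\one^\perp$ put $A=D/s+aI$ and $C=aA^{-1/2}PA^{-1/2}$.
By \eqref{eq:U}, $A^{1/2}\cU$ is the orthogonal complement of $N$ independent $N(0,C)$ vectors.
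If $\Pi$ projects onto it, then
$$Z^\top(\cD+aI)^{-1}Z=Z^\top A^{-1/2}\Pi A^{-1/2}Z .$$
The matrix $C$ differs from the restriction of $F_{sa}$ by a matrix of rank $K$.
Lemma \ref{lem:trace} and $c=o(N)$ therefore give, uniformly in $Z$,
$$\frac{\tr C}N\to\frac{\phi(a)}{\gamma+(1-\gamma)\phi(a)}>1,\qquad
\frac{J(\kappa/a)}N=\frac{\kappa\,n\alpha(sx)}{xN}+o(1)\to1 .$$
Apply Lemma \ref{lem:proj} conditionally on $Z$, and polarize. With the Woodbury identity, we obtain
\begin{align*}
Z^\top(\cD+aI)^{-1}Z&=Z^\top\big(D/s+xI-\kappa ZZ^\top\big)^{-1}Z+o_P(1)\\
&=\big\{(Z^\top F_{sx}Z/x)^{-1}-\kappa I\big\}^{-1}+o_P(1).
\end{align*}
By Lemma \ref{lem:signal} and \eqref{eq:scale}, $Z^\top F_{sx}Z/x$ converges to the diagonal matrix with entries
$$S_j(x)=\frac{\lambda_j}x+\frac{(1-\lambda_j)(1-\gamma)}{\kappa(x)} .$$
Since $1-\kappa S_j=\gamma(1-\lambda_j/\phi)>0$, the matrix $Z^\top(\cD-\tau(x)I)^{-1}Z$ converges in probability
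to the diagonal matrix with entries
\begin{equation}\label{eq:R}
R_j(x)=\frac1{1/S_j(x)-\kappa(x)}=\frac{S_j(x)}{\gamma(1-\lambda_j/\phi(x))}.
\end{equation}

For a Borel set $\Delta\subset[0,\infty)$, let $\hat\nu(\Delta)=Z^\top\mathbf 1_\Delta(\cD)Z$.
Pass to a subsequence on which the convergence just proved holds almost surely for all large rational $x$.
By the continuity theorem for Stieltjes transforms, $\hat\nu$ converges vaguely to $\diag(\nu_1,\ldots,\nu_K)$.
Here the $\nu_j$ are deterministic measures of mass at most one with
\begin{equation}\label{eq:stieltjes}
\int\frac{d\nu_j(v)}{v-\tau(x)}=R_j(x)\qquad\text{for all large }x .
\end{equation}

\medskip\noindent\emph{Step 4: the limit measures up to $\tau_*$.}
Let $x_j$ solve $\phi(x_j)=\lambda_j$. Put $q_j=\bar q(x_j)$ and $\ell_j=\lambda_j+\gamma(1-\lambda_j)$.
Then $t_{\lambda_j}/s\to x_j$ and $q_{\lambda_j}\to q_j$, so
$$\rho(\lambda_j)\to\rho_j:=\frac{(\lambda_j-q_j)_+}{\ell_j(1-q_j)} .$$
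We claim that
\begin{equation}\label{eq:claim}
\nu_j[0,\tau_*)=\nu_j[0,\tau_*]=\rho_j,\qquad \nu_j[0,\tau_*+\eta)>0\quad\text{for all }\eta>0 .
\end{equation}
The function $R_j\circ\tau^{-1}$ is meromorphic near $(-\infty,\tau_*)$ and real on that interval.
By \eqref{eq:stieltjes}, it continues the Stieltjes transform of $\nu_j$.
By Stieltjes inversion, the part of $\nu_j$ below $\tau_*$ consists only of atoms at its poles.
The only pole of $R_j$ on $(0,\infty)$ is the simple pole $x_j$.
By \eqref{eq:tau} and concavity, $x_j>x_*$ if and only if $\lambda_j>q_j$.

Suppose that $x_j>x_*$. Then $\nu_j$ has one atom below $\tau_*$, at $\tau(x_j)$.
Using $S_j(x_j)=\lambda_j/(x_j\ell_j)$ and $\phi'(x_j)=(1-q_j)\lambda_j/x_j$, we find that its mass is
$$-\tau'(x_j)\,\frac{\lambda_jS_j(x_j)}{\gamma\phi'(x_j)}=\frac{\lambda_j-q_j}{\ell_j(1-q_j)}=\rho_j>0 .$$
If instead $x_j\le x_*$, there is no mass below $\tau_*$, and $\rho_j=0$.

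In either case,
$$\nu_j\{\tau_*\}=\lim_{x\downarrow x_*}(\tau_*-\tau(x))R_j(x).$$
If $x_j>x_*$, then $R_j<0$ near $x_*$, so this nonnegative limit is zero.
If $x_j\le x_*$, then $x_*>0$ and $\tau'(x_*)=0$.
So $\tau_*-\tau(x)=O((x-x_*)^2)$ and $R_j(x)=O((x-x_*)^{-1})$, and the limit is again zero.

To finish the proof of \eqref{eq:claim}, we show that $\tau_*$ is in the support of $\nu_j$ when $x_j\le x_*$.
If it were not, the Stieltjes transform of $\nu_j$ would be analytic at $\tau_*$.
Then $R_j(x_*)$ would be finite and positive, and $\tau'(x_*)=0$ would force $R_j'(x_*)=0$.
But $\kappa'(x_*)=1$ and $\lambda_j\le\phi(x_*)<1$. So at $x=x_*$ the Cauchy--Schwarz inequality gives
$$S_j^2\le\{\lambda_j+(1-\lambda_j)(1-\gamma)\}\left\{\frac{\lambda_j}{x^2}+\frac{(1-\lambda_j)(1-\gamma)}{\kappa^2}\right\}<-S_j' .$$
By \eqref{eq:R}, $(1/R_j)'(x_*)=-S_j'/S_j^2-1>0$, a contradiction.

\medskip\noindent\emph{Step 5: the bottom $K$ eigenvectors.}
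Take $\eta>0$ such that $\tau_*\pm\eta$ are not atoms of any $\nu_j$.
By \eqref{eq:claim}, $\hat\nu[0,\tau_*+\eta]$ has rank $K$ with probability tending to one.
In that event $\cD$ has at least $K$ eigenvalues in $[0,\tau_*+\eta]$.
Together with \eqref{eq:count}, this gives
$$\hat\nu[0,\tau_*-\eta]\ \preceq\ Z^\top P_{X\hat B}Z\ \preceq\ \hat\nu[0,\tau_*+\eta].$$
Let $n\to\infty$ and then $\eta\to0$. By \eqref{eq:claim}, both bounds tend to $\diag(\rho_1,\ldots,\rho_K)$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 6: the population criterion.}
Normalize $\hat B$ so that $V=X\hat B$ has orthonormal columns and is a function of $\cU$.
Split $\hat B$ into its first $K$ rows $\hat B_1$ and its other rows $\hat B_2$.
Then $PV=PX_2\hat B_2$, so
$$\hat B_2^\top\hat B_2=(PV)^\top(PX_2X_2^\top P)^+(PV).$$
Given $X_1$, the responses and $\cV$, the restriction of $PX_2X_2^\top P$ to $\cV$
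is a standard Wishart matrix of size $p-K$ with $n-1-K$ degrees of freedom.
The quadratic form of its inverse at a fixed $v\in\cV$ has the law of $|v|^2/\chi^2_{n-p}$.
Put $\Omega=V^\top ZZ^\top V$. By polarization,
$$(n-p)\hat B_2^\top\hat B_2=I-\Omega+o_P(1).$$
Next, $Z^\top V=(X_1^\top X_1)^{1/2}\hat B_1+Z^\top X_2\hat B_2$.
The matrix $Z^\top X_2$ is standard Gaussian and independent of $\hat B_2$, so the last term is $o_P(1)$.
Hence $n\hat B_1^\top\hat B_1=\Omega+o_P(1)$. If $\limsup\gamma_n<1$, it follows that
$$Kr_\Sigma=\tr\Omega\Big(\Omega+\frac{I-\Omega}{1-\gamma_n}\Big)^{-1}+o_P(1)
=\sum_{j=1}^K\frac{(1-\gamma_n)\rho(\lambda_j)}{1-\gamma_n\rho(\lambda_j)}+o_P(1),$$
because $\Omega$ has the same eigenvalues as $Z^\top P_{X\hat B}Z$. Substituting \eqref{eq:rho} gives \eqref{eq:pop}.
\end{proof}

\noindent\textbf{The benchmark $L=0$.}
Suppose that $k\ge2$, $H\to\infty$, $n-p\to\infty$, and $\vartheta$ converges to a limit below one, which we also call $\vartheta$.
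Now $D$ is a projection, so $I-F_t\preceq D$. Hence Lemma \ref{lem:signal} holds for all $t$, and \eqref{eq:scale} is not needed.
We have $\psi(t)=(1+kt)/(k-1)$. In Step 2 this gives $\phi(x)=\vartheta+(1-\vartheta)x$ and $\bar q=\vartheta/\phi$, and \eqref{eq:tau} still holds.
If $\lambda_j>\vartheta$, the rest of the proof is unchanged and gives \eqref{eq:sir}.
If $\lambda_j\le\vartheta$, then $R_j$ has no pole on $(0,\infty)$, and $x_*>0$ because $\tau'(0+)=\gamma(1/\vartheta-1)>0$.
The argument for $x_j\le x_*$ then gives $\rho_j=0$.

\section{Proof of Theorem \ref{thm:few}}
\label{app:few}

We keep the notation $Z,\cU,\cV,P$ of Appendix \ref{app:limit}. All $H\times H$ matrices below are restricted to vectors of mean zero.
The matrix $W_H$ is positive definite. Indeed, if $u^\top W_Hu=0$, then $u$ sums to zero on every bundle,
and going through the bundles from left to right gives $u=0$.

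\begin{proof}[Proof of (i)]
By the law of large numbers, $\Phi^\top Z\to\ba$.
For a fixed unit vector $v$ in the range of $P$, $|P_\cV v|^2$ has a beta distribution that concentrates at $\gamma$.
Since $P_\cU=ZZ^\top+P_\cV$, we obtain
$$\Phi^\top P_\cU\Phi\to Q=\gamma I+(1-\gamma)\ba\ba^\top .$$
Put $T=P_\cU\Phi W_H^{1/2}$, so that $P_\cU WP_\cU=TT^\top$.
Then $X\hat B$ is proportional to $Te$, where $e$ is a top unit eigenvector of $T^\top T$, and
\begin{equation}\label{eq:TT}
T^\top T\to\gamma\big(W_H+\delta^{-1}W_H^{1/2}\ba\ba^\top W_H^{1/2}\big).
\end{equation}
With $b=W_H^{1/2}e$, we have
\begin{equation}\label{eq:fewr}
\hat r=\frac{(\ba^\top b)^2}{b^\top Qb}+o_P(1).
\end{equation}
The fraction is at most $\ba^\top Q^{-1}\ba=\lambda^{(H)}/\{\lambda^{(H)}+\gamma(1-\lambda^{(H)})\}$.
For SIR we have $W_H=I$, so $e\to\pm\ba/|\ba|$ and the bound is attained.
\end{proof}

\begin{proof}[Proof of (ii)]
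Represent $W_H$, acting on $\RR^H$ modulo constants, in the basis of steps $\one_{\{h>j\}}$, $j=1,\ldots,H-1$.
Recall that $W_H$ is the mean of $c$ block averaging operators.
Each of them preserves monotonicity, so the representing matrix has nonnegative entries.
If $j'=j\pm1$ lies in $\{1,\ldots,H-1\}$, one of the $c$ partitions has a cut at $j'$.
It has no cut at $j$, because $c\ge2$. Averaging the step at $j$ over this partition creates a jump at $j'$.
So the matrix is irreducible.

By the Perron--Frobenius theorem, the top eigenvalue is simple and has a strictly increasing eigenvector.
An eigenvector for a simple eigenvalue is even or odd, and a strictly increasing vector is not even. Thus $w_{\rm e}<w_{\rm o}$.

Let $\ba$ be even, and put $\delta_*=\gamma_*/(1-\gamma_*)$.
Since $0<|\ba|\le1$, we have $0<\delta_*\le w_{\rm e}/(w_{\rm o}-w_{\rm e})$, that is, $0<\gamma_*\le w_{\rm e}/w_{\rm o}$.
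The matrix in parentheses in \eqref{eq:TT} preserves parity. On odd vectors its top eigenvalue is $w_{\rm o}$.
On even vectors, a number $v>w_{\rm e}$ is an eigenvalue exactly when
$$\ba^\top W_H(vI-W_H)^{-1}\ba=\delta .$$
The left side decreases strictly to zero in $v$, and equals $\delta_*$ at $v=w_{\rm o}$.

If $\delta>\delta_*$, all even eigenvalues are below $w_{\rm o}$.
So $b$ is asymptotically odd, and \eqref{eq:fewr} gives $\hat r\to0$.
If $\delta<\delta_*$, the top eigenvalue is the unique root $v>w_{\rm o}$, and $b$ is asymptotically proportional to
$b_v=W_H(vI-W_H)^{-1}\ba$. Hence $\hat r\to\delta^2/(b_v^\top Qb_v)>0$.
As $\delta\uparrow\delta_*$ we have $v\downarrow w_{\rm o}>w_{\rm e}$, so this expression has a positive limit.
\end{proof}

\begin{proof}[Proof of (iii)]
For $L=1$, $4(I-W_H)$ is the Laplacian of the path with $H$ vertices; this is \cite[Proposition 1]{ZYW}.
The eigenvalues of $W_H$ are thus $\cos^2(\pi j/(2H))$, $j=1,\ldots,H-1$.
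The eigenvectors have entries $\cos(\pi j(h-\tfrac12)/H)$ and have the parity of $j$.

For $L=H-1$, the partitions have at most one cut. If $u$ has mean zero and partial sums $M_j$, then
$$(W_Hu)_{j+1}-(W_Hu)_j=-\frac{M_j}{j(H-j)} .$$
Let $u$ be given by a monic polynomial of degree $m$, $1\le m\le H-1$.
Then $M_j$ is a polynomial in $j$ with leading term $j^{m+1}/(m+1)$ that vanishes at $0$ and $H$.
So $W_Hu$ is a polynomial of degree $m$ with leading coefficient $1/\{m(m+1)\}$.
Since $W_H$ is symmetric, the orthogonal polynomial of degree $m$ on $\{1,\ldots,H\}$ is an eigenvector with this eigenvalue.
It has the parity of $m$. (This is the known spectrum of the discrete Anderson--Darling statistic \cite{CLS}.)
Hence $w_{\rm o}=1/2$ and $w_{\rm e}=1/6$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{BHPZ} Z.~Bao, J.~Hu, G.~Pan, and W.~Zhou.
Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case.
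\emph{Ann. Statist.}, 47:612--640, 2019.

\bibitem{BGN} F.~Benaych-Georges and R.~R. Nadakuditi.
The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices.
\emph{Adv. Math.}, 227:494--521, 2011.

\bibitem{BG} A.~Bykhovskaya and V.~Gorin.
High-dimensional canonical correlation analysis. arXiv:2306.16393.

\bibitem{ChenLi} C.-H. Chen and K.-C. Li.
Can SIR be as popular as multiple linear regression?
\emph{Statist. Sinica}, 8:289--316, 1998.

\bibitem{CLS} V.~Choulakian, R.~A. Lockhart, and M.~A. Stephens.
Cram\'er--von Mises statistics for discrete distributions.
\emph{Canad. J. Statist.}, 22:125--137, 1994.

\bibitem{CZ} R.~D. Cook and X.~Zhang.
Fused estimators of the central subspace in sufficient dimension reduction.
\emph{J. Amer. Statist. Assoc.}, 109:815--827, 2014.

\bibitem{DLLM} M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney.
Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

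\bibitem{Gordon} Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{HC} T.~Hsing and R.~J. Carroll.
An asymptotic theory for sliced inverse regression.
\emph{Ann. Statist.}, 20:1040--1061, 1992.

\bibitem{HTL} D.~Huang, S.~Tian, and Q.~Lin.
On the structural dimension of sliced inverse regression. arXiv:2305.04340.

\bibitem{KMP} F.~Krzakala, P.~Mergny, and V.~Piccolo.
Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

\bibitem{Li} K.-C. Li.
Sliced inverse regression for dimension reduction.
\emph{J. Amer. Statist. Assoc.}, 86:316--327, 1991.

\bibitem{LLHL} Q.~Lin, X.~Li, D.~Huang, and J.~S. Liu.
On the optimality of sliced inverse regression in high dimensions.
\emph{Ann. Statist.}, 49:1--20, 2021.

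\bibitem{LZL} Q.~Lin, Z.~Zhao, and J.~S. Liu.
On consistency and sparsity for sliced inverse regression in high dimensions.
\emph{Ann. Statist.}, 46:580--610, 2018.

\bibitem{LuLi} Y.~M. Lu and G.~Li.
Phase transitions of spectral initialization for high-dimensional non-convex estimation.
\emph{Inf. Inference}, 9:507--541, 2020.

\bibitem{NS} A.~Nica and R.~Speicher.
On the multiplication of free $N$-tuples of noncommutative random variables.
\emph{Amer. J. Math.}, 118:799--837, 1996.

\bibitem{Scott} D.~W. Scott.
Averaged shifted histograms: effective nonparametric density estimators in several dimensions.
\emph{Ann. Statist.}, 13:1024--1040, 1985.

\bibitem{WYZ} C.~Wang, Z.~Yu, and L.~Zhu.
On cumulative slicing estimation for high dimensional data.
\emph{Statist. Sinica}, 31:223--242, 2021.

\bibitem{ZYW} N.~Zhang, Z.~Yu, and Q.~Wu.
Overlapping sliced inverse regression for dimension reduction. arXiv:1806.08911.

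\bibitem{ZZF} L.-P. Zhu, L.-X. Zhu, and Z.-H. Feng.
Dimension reduction in regressions through cumulative slicing estimation.
\emph{J. Amer. Statist. Assoc.}, 105:1455--1466, 2010.

\bibitem{ZF} L.-X. Zhu and K.-T. Fang.
Asymptotics for kernel estimate of sliced inverse regression.
\emph{Ann. Statist.}, 24:1053--1068, 1996.

\bibitem{ZN} L.-X. Zhu and K.~W. Ng.
Asymptotics of sliced inverse regression.
\emph{Statist. Sinica}, 5:727--736, 1995.

\end{thebibliography}

\end{document}
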